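# Remote Estimation of Unstable Gauss-Markov Processes over Shared Channels: The Worst-Case Gain of Signal-Aware Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of $N$ Gauss-Markov sources are sent to remote estimators over $L$ non-preemptive channels. We ask how much a scheduler can reduce the weighted mean-squared error by observing the sources. Fix $N$, $L$, and a bounded distribution of the i.i.d. transmission times, with essential infimum $a$. Suppose that at most $U$ sources are unstable, with growth rates at most $\rho$. We study the exponential growth, as $\rho\to\infty$, of the largest possible ratio between the optimal signal-agnostic and signal-aware costs.

The exponent is zero if $U<L$ or $N\le L$. If $U=L<N$, it equals $a\kappa_L$, where $\kappa_1=2/3$, $\kappa_2=1/4$, and $\kappa_L=(2-\sqrt3)/(L-1)$ for $L\ge3$. If $U>L$, it is at least $2a\kappa_L$. For constant transmission times, this last bound is exact when $L=1$ or $N=L+1$, and the exponent never exceeds $4a/3$. We also give a two-source system in which the signal-aware Whittle index policy is exponentially worse than the signal-agnostic one.

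## I. Introduction

In networked control and monitoring, several sensors often report to remote estimators through a few shared channels. A *signal-agnostic* scheduler bases its decisions on timing information, such as the Age of Information (AoI). A *signal-aware* scheduler also watches the signals. The second architecture is harder to build, so a designer needs to know how much it can save.

Ornee and Sun [1] derived Whittle index policies of both kinds for stable, Wiener, and unstable sources. In their simulations, the signal-aware policy improves on the signal-agnostic one by factors of up to 1.58, and they report high gains when some sources are highly unstable. This raises two questions. How large can the gain become as the instability grows? Does the signal-aware index policy realize it?

We study both questions in the model of [1], with $N$ and $L$ fixed and with bounded transmission times. The *gain* is the ratio of the two optimal costs, and we maximize it over weights and source parameters. The contributions are as follows.

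- When transmission times are bounded away from zero, the worst-case gain is exponential in the instability exactly when $N>L$ and at least $L$ sources may be unstable (Theorems 1 and 2).
- With at most $L$ unstable sources, we find the exact exponent for all $N$ and $L$ and every bounded transmission time distribution (Theorem 1). It depends on the distribution only through the shortest possible transmission time.
- With more than $L$ unstable sources, the exponent at least doubles. For a constant transmission time $d$, the gain is at most $(e^{2\rho d})^{2/3+o(1)}$ for every fixed $N$ and $L$, and two sources on one channel attain this (Theorem 2).
- For one unstable source and one Wiener source, with equal weights and unit transmission times, the signal-aware Whittle policy is worse than the signal-agnostic Whittle policy by a factor of at least $e^{2\rho-o(\rho)}$ (Theorem 3).

## II. Related Work

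For a Wiener process, threshold sampling beats periodic sampling at the same rate by a factor of three [2]. Optimal samplers under random delay were found for the Wiener process in [3] and for the stable Ornstein-Uhlenbeck process in [4]. A gain close to three was obtained for random walks on a random access channel in [5]. Somewhat larger ratios have been observed for single unstable systems [2], [6]. The exponential gain found here needs both instability and competition for channels.

Within the signal-agnostic class, AoI-based scheduling is nearly optimal for correlated Wiener sources [7], while unstable sources make the cost depend on exponential moments of the inter-sampling times [8]. Extracting a periodic schedule from a finite graph of age vectors is a standard device in pinwheel and sensor scheduling [9], [10]. We apply it to the random schedule generated by a signal-aware policy.

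Guha, Munagala, and Shi [12, Sec. 8.3] showed that Whittle's policy [11] can be arbitrarily poor for non-preemptive machine repair. There, a valuable arm with a negative index loses the server to an unimportant one. The same mechanism drives Theorem 3, where it is triggered by giving the scheduler more information.

To our knowledge, the exponential growth of the optimal gain in this model has not been established before.

## III. Model and Formulation

### A. System Model

Source $n\in\{1,\dots,N\}$ satisfies
$$dX_{n,t}=\theta_n(\mu_n-X_{n,t})\,dt+\sigma_n\,dW_{n,t},$$
where $\sigma_n>0$ and the $W_n$ are independent Wiener processes. Its growth rate is $r_n=\max\{-\theta_n,0\}$, and it is *unstable* if $r_n>0$.

A sample is taken when its transmission starts. At most $L$ transmissions are in progress at any time, with at most one per source. They cannot be interrupted, and deliveries are acknowledged at once. Transmission times are i.i.d. copies of a variable $Y$, independent of the sources. We write
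$$a=\operatorname{ess\,inf}Y,\qquad b=\operatorname{ess\,sup}Y,$$
and assume $0<b<\infty$.

Some tail restriction is necessary. For the log-normal times simulated in [1], $e^{2r_nt}\Pr(Y>t)\to\infty$, so an unstable source has infinite long-run expected error under every policy.

### B. Estimator

The estimators know the initial values, which count as samples taken and delivered at time zero. The age $\Delta_n(t)$ is the time since the freshest delivered sample of source $n$ was taken. As in [1], the estimator propagates that sample through the source dynamics and draws no inference from silence. Its error is
$$\varepsilon_n(t)=\sigma_n\int_{t-\Delta_n(t)}^{t}e^{-\theta_n(t-y)}\,dW_{n,y}.$$

Given weights $w_n>0$, define
$$p_n(\delta)=\sigma_n^2\int_0^\delta e^{-2\theta_ny}\,dy,\qquad u_n(\delta)=w_np_n(\delta).$$
Since $e^{-2r_n\delta}u_n(\delta)$ is increasing and concave and vanishes at zero,
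$$e^{2r_n(y-x)}\le \frac{u_n(y)}{u_n(x)}\le\frac yx\,e^{2r_n(y-x)},\qquad 0<x\le y.\tag{1}$$

### C. Problem Formulation

The cost of a causal, possibly randomized, policy $\pi$ is
$$J(\pi)=\limsup_{H\to\infty}\frac1H\int_0^H\sum_{n=1}^N w_n\mathbb E[\varepsilon_n^2(t)]\,dt.$$
A policy is signal-agnostic if its schedule is independent of the $W_n$. It may still use acknowledgments. For such a policy, $w_n\mathbb E[\varepsilon_n^2(t)]=\mathbb E[u_n(\Delta_n(t))]$.

Let $J_{\rm aware}$ be the infimum of $J$ over all causal policies, and $J_{\rm agn}$ the infimum over signal-agnostic ones. Fix $N$, $L$, $U\le N$, and the distribution of $Y$. The *worst-case gain* is
$$G(\rho)=\sup\frac{J_{\rm agn}}{J_{\rm aware}}\ \ge1,$$
where the supremum is over all weights and source parameters with at most $U$ unstable sources and $\max_n r_n\le\rho$. The weights and parameters may depend on $\rho$.

## IV. Main Results

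### A. A Cube Law for Signal-Aware Scheduling

A signal-aware scheduler can let a source grow old when its error happens to be small. The next lemma limits how often this is possible.

**Lemma 1.** *For any causal policy, any set $I$ of sources, any deterministic times $t_n$, any $\delta_n\ge b$, and any $z>0$,*
$$\Pr\big(\Delta_n(t_n)\ge\delta_n\text{ and }w_n\varepsilon_n^2(t_n)\le z\text{ for all }n\in I\big)\le\prod_{n\in I}\sqrt{\frac{z}{u_n(\delta_n)}}.\tag{2}$$
*Consequently, for any random time $\tau$ independent of the system and any $\delta\ge b$,*
$$w_n\mathbb E[\varepsilon_n^2(\tau)]\ge\tfrac13\,u_n(\delta)\Pr(\Delta_n(\tau)\ge\delta)^3.\tag{3}$$

*Proof.* See Appendix A. $\square$

The following informal calculation shows why the cube matters. Take one channel and $Y\equiv d$, and put $M=e^{2\rho d}$. A source with growth rate $\rho$ must give a fraction $f$ of the slots to another source.

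Each skipped slot multiplies the squared error by about $M$, so a signal-agnostic scheduler has relative cost about $1+fM$. A signal-aware scheduler skips only when the error is within about $f$ standard deviations of zero, and pays about $1+f^3M$. The ratio is largest near $f=M^{-1/3}$, where it has order $M^{2/3}$.

### B. At Most as Many Unstable Sources as Channels

Define
$$\kappa_L=\max_{s\ge1}\frac{2s}{(s+L-1)(3s+L-1)}=\begin{cases}2/3,&L=1,\\ 1/4,&L=2,\\ (2-\sqrt3)/(L-1),&L\ge3.\end{cases}\tag{4}$$
The maximum is attained at $s=\max\{1,(L-1)/\sqrt3\}$.

**Theorem 1.** *Let $Y$ be bounded. The following assertions hold as $\rho\to\infty$.*

*(a) If $U<L$ or $N\le L$, then $G(\rho)=e^{o(\rho)}$.*

*(b) If $U=L<N$, then $G(\rho)=e^{a\kappa_L\rho+o(\rho)}$.*

*Proof sketch.* In (a), every unstable source can have its own channel. In (b), serving any other source delays the unstable ones by a total of at least $a$, with probability bounded away from zero. By exchanging channels, they can divide this delay in any proportions. Inequality (2) limits what a signal-aware scheduler can save, and optimizing over the growth rates gives (4). The details are in Appendices B–D. $\square$

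### C. More Unstable Sources than Channels

In Theorem 1(b), a signal-agnostic scheduler can serve the remaining sources less often, because their costs grow at most linearly with age. One additional unstable source removes this option, even if its growth rate is tiny.

**Theorem 2.** *Let $U>L$. The following assertions hold as $\rho\to\infty$.*

*(a) For every bounded $Y$, $G(\rho)\ge e^{2a\kappa_L\rho-o(\rho)}$.*

*(b) If $Y\equiv d$, then $G(\rho)\le e^{4d\rho/3+o(\rho)}$.*

*(c) If $Y\equiv d$, and either $L=1$ or $N=L+1$, then $G(\rho)=e^{2d\kappa_L\rho+o(\rho)}$.*

*Proof sketch.* Part (a) is proved in Appendix C. For (b), we view a signal-aware schedule as a walk on a finite graph of ages. By (3), its frequently visited states are cheap even without knowledge of the signals, and they contain a cycle.

Sources that need service only once in a long time $T$ can be added to this cycle in two ways. Copying a rare excursion of the walk costs a factor $T^2$. Pausing the cycle costs a factor $1+M/T$. The smaller factor is at most of order $M^{2/3}$. Appendix E gives the details and proves (c). $\square$

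In particular, take one channel, a constant transmission time $d$, and any fixed $N\ge2$. With $M=e^{2\rho d}$, the worst-case gain is:

| Unstable sources allowed | $0$ | $1$ | $2$ or more |
|---|---|---|---|
| $G(\rho)$ | $M^{o(1)}$ | $M^{1/3+o(1)}$ | $M^{2/3+o(1)}$ |

### D. The Whittle Index Policies

Let $\pi^{\rm W}_{\rm aware}$ and $\pi^{\rm W}_{\rm agn}$ be Algorithms 2 and 4 of [1]. Whenever a channel is idle, each samples a source of largest index, provided that this index is nonnegative.

**Theorem 3.** *Let $N=2$, $L=1$, $Y\equiv1$, $w_n=\sigma_n=1$, $\theta_1=-\rho$, and $\theta_2=0$. As $\rho\to\infty$, each of $J_{\rm aware}$, $J_{\rm agn}$, and $J(\pi^{\rm W}_{\rm agn})$ equals $e^{4\rho+o(\rho)}$, whereas*
$$J(\pi^{\rm W}_{\rm aware})\ge e^{6\rho-o(\rho)}.$$

*Proof sketch.* The signal-aware index of source 1 is negative whenever that source would wait on a private channel. On a private channel, it could stop waiting at any moment. On the shared channel, source 2 takes over for a full slot. This happens with frequency $e^{-o(\rho)}$ and costs a factor $e^{2\rho-o(\rho)}$ each time. See Appendix F. $\square$

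## V. Conclusion

Observing the signals can be worth an exponential factor once unstable sources can fill all the channels and another source also needs service. An index computed for each source in isolation can turn the same information into an exponential loss.

For $U>L$, two cases are not settled. With random transmission times, we have only the lower bound. With a constant time $d$, $L\ge2$, and $N>L+1$, our bounds on the exponent are $2d\kappa_L$ and $4d/3$.

## Appendix A: Proof of Lemma 1 and Preliminaries

*Proof of Lemma 1.* We may assume $t_n\ge\delta_n$, since otherwise the event is empty. Let $\mathcal F_t$ be generated by the Wiener processes up to time $t$, all transmission times, and the randomization of the policy. Put $y_n=t_n-\delta_n$.

Every sample taken by time $y_n$ is delivered by time $t_n$. Hence, on $\{\Delta_n(t_n)\ge\delta_n\}$, the estimator uses the last sample taken by $y_n$. On this event,
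$$\varepsilon_n(t_n)=m_n+\xi_n,\qquad \xi_n=\sigma_n\int_{y_n}^{t_n}e^{-\theta_n(t_n-y)}\,dW_{n,y},$$
where $m_n$ is $\mathcal F_{y_n}$-measurable and $\xi_n\sim\mathcal N(0,p_n(\delta_n))$. It suffices to bound the probability that $w_n(m_n+\xi_n)^2\le z$ for all $n\in I$.

Choose $n\in I$ with the largest $y_n$. Then $\xi_n$ is independent of all the $m_k$ and all the other $\xi_k$, jointly. Given those variables, the bound on the Gaussian density shows that the $n$-th condition has probability at most $\sqrt{z/u_n(\delta_n)}$. Induction on $|I|$ gives (2).

By averaging, (2) remains valid when the times are shifted by an independent $\tau$. With $P=\Pr(\Delta_n(\tau)\ge\delta)$, we obtain
$$w_n\mathbb E[\varepsilon_n^2(\tau)]\ge\int_0^\infty\Big(P-\sqrt{z/u_n(\delta)}\Big)^+dz=\tfrac13u_n(\delta)P^3.\qquad\square$$

**Conventions.** Fix a small $h\in(0,b/4)$, with $h<a$ if $a>0$. Put
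$$a'=\min\{a+h,b\},\qquad b'=b-h,\qquad g=2a\kappa_L\rho,$$
$$q=\min\{\Pr(Y\le a'),\Pr(Y>b')\}>0.$$
Positive constants $c,C$ may depend on $h$, $N$, $L$, and the distribution of $Y$, and may change from line to line. They do not depend on $\rho$ or on the sources.

We write $A\lesssim B$ if $A\le Ce^{C_0h\rho}B$ for all large $\rho$, where $C_0$ depends only on $N$ and $L$. This absorbs polynomial factors in $\rho$. The theorems follow by letting $\rho\to\infty$ and then $h\to0$.

The time $\tau$ is uniform on $[0,H]$ and independent of the system, and $H$ is taken large after everything else is fixed. Let $f_nH$ be the expected number of transmissions of source $n$ started in $[0,H]$. Each sample keeps the age below $T$ for at most $T$ time units, so
$$\Pr(\Delta_n(\tau)<T)\le(f_n+1/H)\,T.\tag{5}$$

**Lemma 2.** *Every causal policy satisfies $J(\pi)\ge c\,u_n(2b-3h)$ for all $n$. In particular, $u_n(b)\le CJ(\pi)$ and $u_n(2b)\lesssim J(\pi)$.*

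*Proof.* Fix $t$. With probability at least $q^2$, the transmission times assigned to the first two samples of source $n$ after $t$ both exceed $b'$. Consider this event.

If no sample is taken in $(t,t+2b]$, then $\Delta_n\ge2b-h$ on $[t+2b-h,t+2b]$. Otherwise, let $S$ be the first sampling time after $t$. No later sample arrives by $S+2b'$, so $\Delta_n\ge2b-3h$ on $[S+2b-3h,S+2b-2h]$.

Both intervals have length $h$ and lie in $[t,t+4b]$. Thus $\Pr(\Delta_n(\tau)\ge2b-3h)\ge c$. Now apply (3) and (1). $\square$

## Appendix B: The Delay Caused by One More Source

In this appendix, $N>L$, and sources $1,\dots,L$ are called *fast*.

**Lemma 3.** *Let $a>0$, and suppose that a source $m>L$ is sampled at a time $t\ge a$. Given the scheduler's history, the following holds with probability at least $q^{2L}$. There are $x_1,\dots,x_L\in[0,a]$ with $\sum_nx_n\ge a$ such that, whenever $x_n>0$,*
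$$\Delta_n(t_n)\ge2b-2h+x_n\quad\text{for some }t_n\in[t,t+2b].$$

*Proof.* Consider the transmissions in progress at $t$, together with the first transmission of each fast source started after $t$. There are at most $2L$ of them. Knowing that a transmission has not yet ended can only increase the probability that it lasts longer than $b'$. Hence all of them last longer than $b'$ with probability at least $q^{2L}$. Assume that they do.

Let $S_n^-\le t<S_n^+\le\infty$ be the consecutive sampling times of source $n$ around $t$. Set
$$y_n=\max\{S_n^-,t-a\},\qquad z_n=\min\{S_n^+-b',t\}.$$
We claim that the intervals $(y_n,z_n)$ cover $(t-a,t)$, apart from finitely many points.

Take $y\in(t-a,t)$ different from all $y_n$, and let $B=\{n\le L:y_n<y\}$. Source $m$ and the fast sources outside $B$ started transmissions in $(y,t]$. These $L+1-|B|$ transmissions are all in progress at $t$, because $Y\ge a$. Therefore $B$ is nonempty, and these transmissions end after $y+b'$.

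If $S_n^+\le y+b'$ held for every $n\in B$, then $L+1$ transmissions would be in progress at time $y+b'$. So some $n\in B$ has $z_n>y$, which proves the claim.

Put $x_n=(z_n-y_n)^+$ and $t_n=z_n+2b'$. The claim gives $\sum_nx_n\ge a$. The sample taken at $S_n^+$ has not arrived by $t_n$, so $\Delta_n(t_n)\ge t_n-y_n=2b'+x_n$ whenever $x_n>0$. $\square$

Conversely, any division of the delay can nearly be realized. Given $x_n\ge0$ with $\sum_{n\le L}x_n=a$, let $\tilde x_1=x_1+a'-a$ and $\tilde x_n=x_n$ for $n\ge2$. Put $\phi_n=\sum_{k<n}\tilde x_k$, so that $\phi_{L+1}=a'$. The *cascade schedule* starts its first frame at time zero and operates as follows.

1. In a frame starting at $t$, fast source $n$ is sampled at $t+\phi_n$ on its own channel.
2. If the sample of source 1 has arrived by $t+a'$, another source may be *inserted* on that channel at time $t+a'$. Without an insertion, the next frame starts at $t+b$.
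3. After an insertion, fast source $n$ is next sampled at $t+b+\phi_{n+1}$. It takes the channel of source $n+1$, or that of the inserted sample if $n=L$.
4. Its next $k=\lceil b/h\rceil$ inter-sampling times equal $b+(a'-\tilde x_n)/k$. This restores the offsets $\phi_n$, and a new frame starts at $t+(k+1)b+a'$.

**Lemma 4.** *The cascade schedule is feasible, and the samples of each fast source are at least $b$ apart. A sample of fast source $n$ is superseded by age $2b+h$, unless it was taken in a frame with an insertion. In that case, it is superseded by age $2b+\tilde x_n$.*

*If source $m$ is inserted in every frame with conditional probability at least $\nu$, then*
$$\Pr(\Delta_m(t)>\delta)\le Ce^{-c\nu\delta}\quad\text{for all }t,\delta\ge0.\tag{6}$$

*Proof.* An inserted sample uses a channel known to be idle. Every other transmission starts at least $b$ after the previous one on its channel and the previous one of its source. This gives feasibility.

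A sample is superseded by an age equal to the following inter-sampling time plus $b$, which gives the age bounds.

Finally, frames start at most $C$ apart. If $\Delta_m(t)>\delta$, then $m$ was not inserted in any of the first $\lfloor(\delta-2b)^+/C\rfloor$ frames starting after $t-\delta$. This gives (6). $\square$

## Appendix C: Lower Bounds in Theorems 1 and 2

Since $G\ge1$, assume $a>0$, $N>L$, and $U\ge L$. Let $s$ attain the maximum in (4), and put
$$F=\frac{2\rho a}{3s+L-1},\qquad\text{so that}\qquad F+g=\frac{2\rho a}{s+L-1}.$$
Take $r_1=\rho/s$ and $r_2=\dots=r_L=\rho$. Choose weights so that $u_n(2b)=1$ for $n\le L$. Define source $m=L+1$ as follows.

- If $U=L$, it is a Wiener source with $u_m(\delta)=e^{-F}\delta$.
- If $U>L$, it is unstable, with $r_m=e^{-F}/\rho$ and $u_m(\delta)=e^{2r_m\delta}-1$.

Any further sources are stable with $u_n\le1$, and need never be sampled.

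**A signal-aware policy.** Run the cascade schedule with $x_1=3sF/(2\rho)$ and $x_n=F/(2\rho)$ for $2\le n\le L$. These sum to $a$. For a sample of source $n$ taken at time $t$, write
$$O_n(\delta)=\sigma_n\int_t^{t+\delta}e^{r_n(t+\delta-y)}\,dW_{n,y}.$$
This is the error at age $\delta$ while that sample is in use.

In each frame, $Z=O_1(a')/\sqrt{p_1(a')}$ is standard normal and is known at the decision time. Insert source $m$ if insertion is allowed and $|Z|\le e^{-F}$. The probability of an insertion lies between $ce^{-F}$ and $e^{-F}$.

Ages up to $2b+h$ contribute at most $\int_0^{2b+h}u_n\lesssim1$ to the expected cost of each fast sample. Larger ages occur only after an insertion, and are at most $2b+\tilde x_n$. For $n\ge2$, the insertion is independent of $O_n$, so the conditional cost of these ages is $\lesssim e^{2\rho x_n}=e^F$.

For $n=1$, we have $2r_1x_1=3F$ and $\tilde x_1\le a'$. Thus, for $a'\le\delta\le2b+\tilde x_1$ and $|Z|\le e^{-F}$,
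$$w_1\mathbb E[O_1^2(\delta)\mid Z]\le Z^2u_1(\delta)+u_1(\delta-a')\lesssim e^{-2F}e^{3F}+1\lesssim e^F.$$
Multiplying by the insertion probability shows that every fast source has average cost $\lesssim1$.

By (6) with $\nu=ce^{-F}$, source $m$ has cost at most $C$ for large $\rho$, under either definition. Hence $J_{\rm aware}\lesssim1$.

**All signal-agnostic policies.** Fix $T\ge b$. By (5), for each large $H$, either $\Pr(\Delta_m(\tau)\ge T)\ge1/2$ or $f_m\ge1/(3T)$. In the first case, the average cost is at least $u_m(T)/2$.

In the second case, apply Lemma 3 at each sample of $m$. When its conclusion holds, some $n$ satisfies $2r_nx_n\ge F+g$, since otherwise $\sum_nx_n<a$. By (1), $u_n(\Delta_n)\gtrsim e^{F+g}$ throughout $[t_n-h,t_n]$. Samples of $m$ are at least $a$ apart, so each time belongs to at most $C$ of these intervals. Combining the two cases,
$$J_{\rm agn}\gtrsim\min\{u_m(T),\,e^{F+g}/T\}.$$

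If $U=L$, take $T=e^{F+g/2}$ to obtain $J_{\rm agn}\gtrsim e^{g/2}$. If $U>L$, take $T=(g+1)/(2r_m)\lesssim e^F$ to obtain $J_{\rm agn}\gtrsim e^g$. This proves the lower bound in Theorem 1(b), and Theorem 2(a). $\square$

## Appendix D: Upper Bounds in Theorem 1

By Lemma 2 and round-robin scheduling, $0<J_{\rm aware}<\infty$. Scale the weights so that $J_{\rm aware}=1/2$, and fix a policy of cost less than one. Lemmas 1 and 2 give, for $\delta\ge b$,
$$u_n(b)\le C,\qquad u_n(2b)\lesssim1,\qquad \Pr(\Delta_n(\tau)\ge\delta)\le\big(3/u_n(\delta)\big)^{1/3}.\tag{7}$$

*Proof of part (a).* If $N\le L$, sample every source with period $b$ on its own channel. All ages are then at most $2b$.

Otherwise, do this for the unstable sources, and serve the others in round-robin order on a remaining channel. Their ages are at most $(N+1)b$. In both cases, (1) and (7) give $J_{\rm agn}\lesssim1$. $\square$

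The next lemma is the main step in part (b).

**Lemma 5.** *Under this normalization, suppose that sources $1,\dots,L$ are unstable, and that $u_m(T)\ge24$ for some $m>L$ and $T\ge b$. Then there are $x_n\ge0$ with $\sum_{n\le L}x_n=a$ and*
$$u_n(2b+x_n)\lesssim Te^{g},\qquad n\le L.$$

*Proof.* If $a=0$, this follows from (7). Let $a>0$. By (7), $\Pr(\Delta_m(\tau)\ge T)\le1/2$, so (5) gives $f_m\ge1/(3T)$.

Apply Lemma 3 at each sampling time $t$ of source $m$. Round its $x_n$ and $t_n-t$ down to multiples $\bar x_n$ and $o_n$ of $h$. Let $I=\{n:\bar x_n>0\}$ and $\delta_n=2b-4h+\bar x_n$. Ages grow at most at unit rate, so
$$\Delta_n(t'+o_n)\ge\delta_n\quad\text{for all }n\in I,\ t'\in[t-h,t].$$
The intervals $[t-h,t]$ are disjoint, and there are at most $C$ rounded patterns. Hence one deterministic pattern, with $\sum_n\bar x_n\ge a-Lh$, satisfies
$$\Pr\big(\Delta_n(\tau+o_n)\ge\delta_n\text{ for all }n\in I\big)\ge c/T.$$

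Put $z=4LT/c$. For large $H$, $w_n\mathbb E[\varepsilon_n^2(\tau+o_n)]\le2$. By Markov's inequality, the last event retains probability at least $c/(2T)$ if we also require all these weighted squared errors to be at most $z$. Applying (2) to those $n\in I$ with $u_n(\delta_n)>z$ gives
$$\sum_{n\in I}\big(\ln(u_n(\delta_n)/z)\big)^+\le2\ln(2T/c).\tag{8}$$

Define
$$F=\ln(T/b)\ge0,\qquad \ell_n(x)=\ln u_n(2b)+2r_nx.$$
By (1), $|\ln u_n(2b+x)-\ell_n(x)|\le\ln2$ for $-b\le x\le2b$. Let $y_n=\bar x_n+h$ and $e_n=(\ell_n(y_n)-F)^+$. Then (7) and (8) imply
$$\sum_{n\le L}y_n\ge a,\qquad \sum_{n\le L}e_n\le2F+\eta,\qquad \ell_n(0)\le\eta,$$
where $\eta=C+C_0h\rho$.

Now define $x_n$ by $\ell_n(x_n)=F+g+\eta$. With $s_n=\rho/r_n\ge1$,
$$2\rho x_n\ge s_n(F+g),\qquad 2\rho(x_n-y_n)\ge s_n(g+\eta-e_n).$$
Write $s=\max_ns_n$ and $\bar s=\sum_ns_n\ge s+L-1$. Summing over $n$ yields
$$2\rho\sum_nx_n\ge\max\{\bar s(F+g),\ 2\rho a+\bar sg-2sF\}.$$

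If $2sF\le\bar sg$, the second term is at least $2\rho a$. Otherwise, by (4), the first term is at least
$$g\,\frac{\bar s(\bar s+2s)}{2s}\ge\frac g{\kappa_L}=2\rho a.$$
Thus $\sum_nx_n\ge a$. Decrease the $x_n$ until their sum is $a$. Then $u_n(2b+x_n)\le2e^{F+g+\eta}\lesssim Te^g$. $\square$

*Proof of the upper bound in part (b).* By part (a), we may assume that the unstable sources are exactly $1,\dots,L$. Let
$$T=\inf\{\delta\ge b:\max_{m>L}u_m(\delta)\ge24\}.$$
If $T=\infty$, serving only the unstable sources costs $\lesssim1$. Otherwise, continuity and (7) give $u_m(T)\le C$ for all $m>L$. Hence $u_m(\delta)\le C(1+\delta/T)$ by (1).

Run the cascade schedule with the $x_n$ of Lemma 5. Whenever insertion is allowed, insert a uniformly chosen source $m>L$ with probability $\nu=(b/T)e^{-g/2}$. This policy is signal-agnostic.

By Lemma 4, the fast sources cost $\lesssim1+\nu Te^g$. By (6), the others cost at most $C(1+1/(\nu T))$. Therefore $J_{\rm agn}\lesssim e^{g/2}$. $\square$

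## Appendix E: Upper Bounds in Theorem 2

Rescale time so that $d=1$, and take $1/h$ to be an integer. Let $\lambda=2\kappa_L$ if $N=L+1$, and $\lambda=4/3$ otherwise. Put $\Lambda=e^{\lambda\rho}$. Since $2\kappa_L\le2\kappa_1=4/3$, it suffices to prove $G(\rho)\le e^{\lambda\rho+o(\rho)}$.

Suppose this fails. Then, for some $\epsilon>0$, there is a sequence of systems with $\rho\to\infty$, $J_{\rm aware}=1/2$, and $J_{\rm agn}\ge e^{\epsilon\rho}\Lambda$. Fix a policy of cost less than one in each system, so that (7) holds. We will show $J_{\rm agn}\lesssim\Lambda$ along a subsequence, which is a contradiction for small $h$. In this appendix, $c$ and $C$ may also depend on the sequence.

**Step 1: Core and slow sources.** Let
$$T_n=\inf\{\delta\ge1:u_n(\delta)\ge\Lambda\}.$$
For large $\rho$, we have $u_n\le\Lambda$ on $[0,T_n]$, with equality at $T_n$ if it is finite. Pass to a subsequence along which each $T_n$ either stays bounded or tends to infinity. Call source $n$ a *core* source in the first case and a *slow* source in the second.

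If slow sources exist, let $m$ be one with the smallest $T_m$, and write $T=T_m\le\infty$. A schedule that keeps all slow ages at most $T$ pays at most $N\Lambda$ for them. In particular, round robin suffices if there is no core source. We therefore assume that there is one.

Suppose that $N=L+1$ and a slow source exists. Relabel so that $m=L+1$.

- If $T=\infty$, give every other source its own channel.
- If another source is not unstable, let it alternate with $m$ on one channel, and give the rest their own channels.
- Otherwise, use Lemma 5 and the cascade schedule. Insertion is always allowed, because $Y\equiv1$. Insert $m$ at intervals between $T/4$ and $T/2$.

In each case the cost is $\lesssim e^g=\Lambda$. From now on, either there is no slow source or $\lambda=4/3$.

**Step 2: A finite graph.** Round all sampling times of the fixed policy down to multiples of $h$. This preserves the channel and source constraints, since times at least one apart remain so. The rounded schedule is used only for analysis and need not be causal. Its ages $\Delta_n'$ satisfy
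$$\Delta'_n(jh)\le\Delta_n(t)+h,\qquad jh\le t<(j+1)h,\tag{9}$$
because a sample originally delivered by $t$ is delivered by $jh$ after rounding.

For a core source, (1) and (7) give $e^{2r_nT_n}\ge c\Lambda$. Hence $u_n(kT_n)\ge c^{k-1}\Lambda^k$ for integers $k\ge1$. Choose $k\ge3/\lambda$, and let $j=\lfloor\tau/h\rfloor$. By (7) and (9), there is a constant $A$ such that
$$\Pr(\Delta'_n(jh)>A\text{ for some core }n)\le Ce^{-\rho}.$$

Let $\omega_j$ be the vector of rounded core ages at time $jh$. If $m$ exists, append the entry $\min\{\Delta'_m(jh),2\}$. Define a directed graph as follows.

- A vertex is a vector with entries in $\{1,1+h,\dots\}$. Its core entries are at most $A$, its $m$-entry is at most $2$, and at most $L$ entries are below $2$.
- Along an edge, each entry either increases by $h$ or resets to $1$ from a value at least $2-h$. The $m$-entry is capped at $2$.

After time $2$, the rounded schedule follows this graph whenever its core ages are at most $A$. The number $Q$ of vertices does not depend on $\rho$.

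Conversely, repeating any closed walk gives a feasible deterministic schedule: sample a source one time unit before each reset of its entry. Resets of one entry are at least one time unit apart. Also, the entries below $2$ correspond exactly to the transmissions in progress one time unit earlier, so at most $L$ overlap. Discarding samples at negative times does not increase any age.

**Step 3: A cheap cycle.** Call a vertex $\omega$ *$\beta$-frequent* if $\Pr(\omega_j=\omega)\ge\beta$. Then
$$\Pr(\omega_j\text{ is not a }\beta\text{-frequent vertex})\le Q\beta+Ce^{-\rho}.\tag{10}$$
For large $H$, the same bound holds after shifting $j$ by any number of steps that does not depend on $H$.

By (7) and (9), each core entry $\delta>1$ of a $\beta$-frequent vertex satisfies $u_n(\delta-h)\le3\beta^{-3}$. For $\delta=1$, we have $u_n(\delta)\le C$. By (1), a deterministic schedule therefore pays for the core at a rate
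$$\lesssim\beta^{-3}\tag{11}$$
during any step spent at such a vertex.

Let $\beta_0=1/(8(Q+1)^3)$. Call a block of $Q+1$ consecutive states *good* if all of them are $\beta_0$-frequent. By (10), for large $\rho$, a block fails to be good with probability at most $1/(4(Q+1))$.

Some vertex repeats in a good block. This gives a closed walk of at most $Q$ steps with core cost rate $\lesssim1$, which we call a *cheap cycle*. If there is no slow source, or if $T=\infty$, repeating it completes the proof.

**Step 4: The case $e^{2\rho/3}\le T<\infty$.** Repeat a cheap cycle for the core sources. At intervals between $T/(3N)$ and $T/(2N)$, choose a time when a core transmission is due to start. Send a slow sample on that channel instead, and postpone all core transmissions that have not yet started by one time unit. Serve the slow sources cyclically, so that their ages stay below $T$.

Core inter-sampling times are bounded and $T\to\infty$, so each is lengthened at most once. By (1), each interruption adds cost $\lesssim e^{2\rho}$. The average core cost is therefore $\lesssim1+e^{2\rho}/T\lesssim\Lambda$.

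**Step 5: The case $T<e^{2\rho/3}$.** Put $R=\lceil2T/h\rceil$ and $\beta_1=1/(8Q(Q+2)R)$. Consider three events:

1. All states from step $j$ to step $j+(Q+1)R$ are $\beta_1$-frequent.
2. The blocks starting at $j+iR$, for $0\le i\le Q$, are all good.
3. The rounded age of $m$ is below $T+h$ at the start of each of these blocks.

For large $\rho$, each fails with probability at most $1/4$. For the first, use (10) and $Re^{-\rho}\to0$. The second follows from Step 3. For the third, use (7), (9), and $u_m(T)=\Lambda\to\infty$. Fix a realization in which all three hold.

Choose a vertex on a cheap cycle in each block. Two of these $Q+1$ vertices coincide; call this vertex $\omega$. Between its two visits there is a delivery of $m$, by the third event and the spacing of the blocks. Keep the edge of that delivery, and erase all loops before and after it. The result is a closed walk through $\omega$ that serves $m$, has at most $2Q+1$ steps, and uses only $\beta_1$-frequent vertices.

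Follow this walk once, and then repeat the cheap cycle through $\omega$ until the total duration lies between $T/(3N)$ and $T/(2N)$. Repeat the resulting closed walk forever. In each period, reassign one transmission of $m$ to the next slow source in cyclic order, and omit the other transmissions of $m$.

All slow ages stay below $T$. By (11), the average core cost is
$$\lesssim1+\beta_1^{-3}/T\lesssim T^2\le\Lambda.$$
This completes the proof. $\square$

## Appendix F: Proof of Theorem 3

We use two results of [1], specialized to this system.

- By [1, Theorem 5 and Lemma 3], the signal-agnostic index at age $\delta\ge1$ is
$$\alpha_n(\delta)=\delta\,p_n(\delta+1)-\int_1^{\delta+1}p_n(y)\,dy.$$
- By [1, Corollary 1, Theorem 3, and Appendix H], the signal-aware index of a source that is not in service is nonnegative exactly when $|\varepsilon_n|\ge v_n$. Here $v_2$ is finite and does not depend on $\rho$, and
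$$K(\sqrt\rho\,v_1)=\frac{e^{2\rho}}{1+2\rho J_1},\qquad K(x)=\frac{e^{-x^2}}x\int_0^xe^{y^2}dy,$$
where $J_1$ is the optimal cost of source 1 on a private channel.

**The signal-agnostic policy.** Both indices are positive and increasing for $\delta\ge1$, so the channel never idles after time one. We have $\alpha_2(\delta)=\delta^2/2$, and $p_1(2)/2\le\alpha_1(1)\le p_1(2)$ for $\rho\ge1$.

Hence source 2 is eventually served once in every $\Theta(\sqrt{p_1(2)})$ slots, and source 1 in all other slots. It follows that
$$J(\pi^{\rm W}_{\rm agn})\le p_1(2)+\frac{Cp_1(3)}{\sqrt{p_1(2)}}+C\sqrt{p_1(2)}\lesssim e^{4\rho}.$$
Lemma 2 gives $J_{\rm aware}\gtrsim e^{4\rho}$. This proves the first assertion.

**The signal-aware policy.** The derivative of $xe^{x^2}/(1+2x^2)$ is at most $e^{x^2}$, so $K(x)\ge1/(1+2x^2)$. Lemma 2 gives $J_1\gtrsim e^{4\rho}$, and therefore
$$1+2\rho v_1^2\ge(1+2\rho J_1)e^{-2\rho}\gtrsim e^{2\rho}.$$
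For small $h$, it follows that $v=\min\{v_1,\sqrt{p_1(1)}\}\gtrsim e^\rho$.

Suppose that source 1 is sampled at time $S$. Given the past, $\varepsilon_1(S+1)$ has distribution $\mathcal N(0,p_1(1))$, and $\varepsilon_2(S+1)$ is an independent Gaussian variable of unit variance. Thus the event
$$v/2\le|\varepsilon_1(S+1)|<v,\qquad|\varepsilon_2(S+1)|\ge v_2$$
has conditional probability at least $cv/\sqrt{p_1(1)}\gtrsim1$.

On this event, only source 2 has a nonnegative index, so it is sampled at $S+1$. No new sample of source 1 arrives before $S+3$. The conditional expected cost on $[S+1,S+3)$ is at least
$$\frac{v^2}4\int_0^2e^{2\rho t}\,dt\gtrsim e^{6\rho}.$$
These intervals are disjoint for different occurrences of the event. Hence the average cost is $\gtrsim e^{6\rho}$ if $f_1\ge1/7$.

If $f_1<1/7$, then (5) gives $\Pr(\Delta_1(\tau)\ge3)\ge1/2$ for large $H$. By (3), the average cost is at least $p_1(3)/24\gtrsim e^{6\rho}$. This completes the proof. $\square$
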